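# Expressiveness of Line Graph Neural Networks under Independent Edge Noise: A Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, message passing on a line graph is strictly weaker than message passing on nodes followed by an edge decoder, and neither exceeds the Weisfeiler-Leman test. We show that both limitations disappear under a logarithmic amount of edge noise per node. Consider any random graph on $n$ nodes with independent edges, with arbitrary edge probabilities, in which every neighbourhood has collision entropy at least $h$. We prove that two given nodes share a colour after three rounds of the test with probability at most $e^{-h+o(h)}$, uniformly in $n$. Four rounds separate all nodes with high probability when $h-2\ln n\to\infty$, and this threshold is sharp for the class. If $h\ge(1+\varepsilon)\ln n$, then with high probability six rounds on the line graph, with the candidate link inserted and marked, separate all links that no automorphism relates. So do four rounds followed by an edge decoder. These results cover independent edge hold-out from any graph of sufficiently large logarithmic minimum degree. They also extend the Babai–Erdős–Selkow theorem and its smoothed version, and confirm a conjecture of Gaudio, Rácz and Sridhar.

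## 1 Introduction

Link prediction asks which missing pairs of a network ought to be edges. There are two basic ways to apply a message passing neural network (MPNN) to this task. One computes node features and passes pairs of them to an edge decoder (MPNN+ED). The other runs on the line graph, where links are nodes (LG-MPNN).

De Schouwer [1] compared these designs through two colour refinement tests, `wl-ed` and `lwl`. The second is strictly weaker than the first, and neither exceeds the Weisfeiler-Leman (WL) test. In the experiments of [1], however, both models fitted their training data almost perfectly, and the difference on test data was inconclusive. This raises the question of whether the worst-case limitations apply to the graphs that a link predictor receives.

Those graphs are random. Some edges of a network are held out, or the edges are modelled as independent given latent variables. The randomness can be very uneven: most pairs may be deterministic, and the uncertain pairs may form any graph. We show that one number, the least collision entropy $h$ of a neighbourhood, gives guarantees for all models with independent edges.

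- **Nodes.** Three rounds of WL confuse two nodes with probability at most $e^{-h+o(h)}$ (Theorem 2). Comparing their two labelled adjacency rows gives no better exponent in general. This yields the sharp threshold $h=2\ln n$ for separating all nodes.
- **Links.** For $h\ge(1+\varepsilon)\ln n$, with high probability both `lwl` and `wl-ed` compute the automorphism orbits of links in a constant number of rounds (Theorem 4). No level of the $k$-WL hierarchy separates more links of such a graph.
- **Random features.** Let a connected graph have minimum degree $\delta\ge2$, at least a large constant times the logarithm of its maximum degree. With one random bit per edge, `lwl` gives unique stable colours to all but an expected $2^{-\Omega(\delta)}$ fraction of the edges, whatever the size of the graph (Theorem 5).

## 2 Related Work

**Line Graph Neural Networks** Cai et al. [2] proposed line graphs for link prediction. The analysis in [1] rests on the correspondence between MPNNs and WL [3, 4]. Later work compares higher-order tests on a graph and on its line graph [5, 6, 7], again in the worst case.

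**Link Representations and Random Features** A link representation is called most expressive if it agrees only on links related by an isomorphism [8, 9]. Decoding node features fails this requirement in general [8, 9]. Random node features increase expressiveness [10, 11], and [1] asks about the effect of features on line graph models. Every connected regular graph on at least seven nodes has an edge 2-colouring that breaks all automorphisms [12]. Theorem 5 concerns random edge colourings and the asymmetry that message passing can detect.

**Colour Refinement on Random Graphs** Babai, Erdős and Selkow [13] proved that WL separates all nodes of $G(n,1/2)$ with high probability. The two closest results to ours assume $(1+\varepsilon)\ln n/n\le p\le1/2$.

- Gaudio, Rácz and Sridhar [14] proved that depth three suffices for $G(n,p)$. For random perturbations of a fixed graph they needed $np=\omega(\ln^2n)$ and small 2-neighbourhoods. They conjectured that $np\ge(1+\varepsilon)\ln n$ is enough and that the class of base graphs can be enlarged.
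- Anastos, Kwan and Moore [15] proved that the stable colouring separates all nodes of $G_0\triangle G(n,p)$ for every $G_0$. Their proof uses the expansion of $G(n,p)$. They also treat smaller $p$ with a stronger algorithm, which our results do not cover.

We assume neither homogeneous noise nor expansion, and we retain depth three.

**Techniques** Reducing degrees modulo an integer comes from [16, 14], and the union bound over matchings of neighbours comes from [14]. Sprinkling and Littlewood–Offord bounds for degree statistics are used in [15]. Lemma 9 is an elementary variant of inequalities of Erdős [17] and Halász [18]. Appendix C selects well-separated events in the manner of Beck [19]. The main new step is Proposition 10, which handles the dependencies created by arbitrary deterministic edges.

## 3 Background

**Graphs** Graphs are finite, simple and undirected. We write $V$ for the node set, $n=|V|$, $A$ for the adjacency matrix, $N(u)$ for the neighbourhood of $u$ and $d(u)$ for its degree. A *link* is any unordered pair of distinct nodes. Nodes $u,v$ are *twins* if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$, that is, if exchanging them is an automorphism. This is an equivalence relation, and every permutation preserving each twin class is an automorphism. Except in Theorem 5, our graphs are uncoloured. Initial colours can only increase the set of separated pairs.

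**The Three Tests** The colouring $\mathtt{wl}^{(0)}$ is constant, and $\mathtt{wl}^{(t+1)}(u)$ consists of $\mathtt{wl}^{(t)}(u)$ and the multiset of colours $\mathtt{wl}^{(t)}(x)$ for $x\in N(u)$. The partition into colour classes eventually stops changing and is then called *stable*.

Following [1], $\mathtt{wl\text{-}ed}^{(t)}(uv)$ is the unordered pair of colours $\mathtt{wl}^{(t)}(u),\mathtt{wl}^{(t)}(v)$. For an edge, $\mathtt{lwl}^{(t)}(uv)$ is its $\mathtt{wl}^{(t)}$ colour in the line graph $L(G)$. For a non-edge, we insert this one link into $G$, mark its line graph node with a special initial colour, and let $\mathtt{lwl}^{(t)}(uv)$ be the colour of that node after $t$ rounds. Networks with $t$ injective layers realize these tests [1, 3].

**Noisy Graphs** Let each pair $e$ be an edge independently with probability $p_e\in[0,1]$. Put

$$h_e=-\ln\big(p_e^2+(1-p_e)^2\big),\qquad h(u)=\sum_{x\ne u}h_{ux}.$$

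Two independent samples of $N(u)$ coincide with probability $e^{-h(u)}$, so $h(u)$ is the *collision entropy* of $N(u)$. We call $G$ *$h$-noisy* if its edges are independent and $h(u)\ge h$ for all $u$. Convexity gives

$$2p_e(1-p_e)\le h_e\le3p_e(1-p_e),\tag{1}$$

so $h(u)$ is between two and three times the variance of $d(u)$. *With high probability* (whp) means with probability tending to 1 as $n\to\infty$. The number $\varepsilon>0$ is always fixed.

## 4 Theory

We first express both link tests through one family of vectors. We then state the main theorems, whose proofs are in the Appendices, and draw the consequences for the $k$-WL hierarchy.

### 4.1 A connection between link colours and sums of histograms

Let $M_t(u)$ be the integer vector that counts the edges of each $\mathtt{lwl}^{(t)}$ colour at $u$.

**Lemma 1.** *For every $t\ge0$:*

*(a) $M_t(u)$ is the image of $M_{t+1}(u)$ under a linear map independent of $u$.*

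*(b) For every link, $\mathtt{lwl}^{(t+1)}(uv)$ determines $M_t(u)+M_t(v)$. On edges, the converse also holds.*

*(c) $M_t(u)$ and $\mathtt{wl}^{(t+1)}(u)$ determine each other.*

*Proof.* Part (a) holds because a colour determines the preceding colour.

The line graph neighbours of an edge $uv$ have colour histogram $M_t(u)+M_t(v)$ minus two copies of $\mathtt{lwl}^{(t)}(uv)$. This gives the first claim of (b) for edges. The converse follows because, by (a) and induction, the sum also determines $\mathtt{lwl}^{(t)}(uv)$. When a non-edge is inserted, the colour of each old edge determines its colour in $L(G)$, since the marked node can be ignored in every round. This proves (b) for non-edges.

For (c), $M_0(u)$ records the degree. By (a) and (b), knowing $M_{t+1}(u)$ amounts to knowing $M_t(u)$ and the multiset of sums $M_t(u)+M_t(x)$ over $x\in N(u)$. Subtract $M_t(u)$ and apply induction. □

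Thus `wl-ed` sees two histograms separately, while `lwl` sees their sum.

### 4.2 Separating nodes and links

**Theorem 2.** *There is an absolute constant $h_0$ such that the following holds for $h\ge h_0$. If $G$ is $h$-noisy and $u\ne v$, then*

$$\Pr[\mathtt{wl}^{(3)}(u)=\mathtt{wl}^{(3)}(v)]\le\exp(-h+3\sqrt h\ln h),$$

$$\Pr[\mathtt{wl}^{(4)}(u)=\mathtt{wl}^{(4)}(v)\text{ and }u,v\text{ are not twins}]\le\exp(-2h+5\sqrt h\ln h),$$

$$\Pr[\mathtt{wl}^{(4)}(u)=\mathtt{wl}^{(4)}(v)]\le3e^{-h}.$$

**Corollary 3.** *Let $G$ be $h$-noisy.*

*(a) If $h\ge(1+\varepsilon)\ln n$, then whp the colour classes of $\mathtt{wl}^{(4)}$ are the twin classes, and WL distinguishes $G$ from every graph not isomorphic to it.*

*(b) If $h-2\ln n\to\infty$, then whp $\mathtt{wl}^{(4)}$ is injective.*

*(c) If $h\ge(2+\varepsilon)\ln n$, then whp $\mathtt{wl}^{(3)}$ is injective.*

*Proof.* Sum the bounds of Theorem 2 over all pairs. For the last claim of (a), either all or none of the possible edges are present within a twin class, and likewise between two twin classes. The class sizes and neighbour counts recorded by WL therefore determine $G$. □

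The next theorem needs a further argument, because distinct histograms can have equal sums.

**Theorem 4.** *Let $G$ be $h$-noisy with $h\ge(1+\varepsilon)\ln n$. Then whp the following are equivalent for all links $e,f$:*

1. *$\mathtt{lwl}^{(6)}(e)=\mathtt{lwl}^{(6)}(f)$;*
2. *$\mathtt{wl\text{-}ed}^{(4)}(e)=\mathtt{wl\text{-}ed}^{(4)}(f)$;*
3. *an automorphism of $G$ maps $e$ to $f$.*

*If $h-2\ln n\to\infty$, then whp these conditions hold only for $e=f$. If $h\ge(2+\varepsilon)\ln n$, then whp $\mathtt{lwl}^{(4)}$ is already injective on links.*

Since the collision bounds do not involve $n$, our method also applies to sparse graphs of any size.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $H$ be connected, with maximum degree $\Delta$ and minimum degree $\delta\ge\max(2,C_0\ln\Delta)$. Give the nodes of $L(H)$ independent fair bits as initial colours. Then each edge of $H$ has a unique stable `lwl` colour with probability at least $1-2^{-\delta/1000}$.*

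The bits must be placed on edges. With node features from a set of size $b$, the complete graph has at most $b^2$ orbits of links.

### 4.3 Connection to the k-WL hierarchy

Every $k$-WL colouring of links is invariant under automorphisms, as is the output of every deterministic equivariant model. On a graph satisfying the equivalence in Theorem 4, none of them separates two links that $\mathtt{lwl}^{(6)}$ fails to separate.

Moreover, every automorphism-invariant function on the links of such a graph is a function of the colours. It is therefore computed by some six-layer LG-MPNN and by some four-layer MPNN+ED, where the networks may depend on the graph.

## 5 Examples and Sharpness

**Edge Hold-Out** Keep each edge of a fixed graph of minimum degree $\delta$ independently with probability $p$. The result is $h$-noisy for $h=-\delta\ln(p^2+(1-p)^2)$. For $p=1/2$, Theorem 4 applies whenever $\delta\ge(1+\varepsilon)\log_2n$, even if the original graph was constructed to defeat $k$-WL.

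**Random Perturbation** For any $G_0$ and $p\le1/2$, the graph $G_0\triangle G(n,p)$ is $h$-noisy for $h=2(n-1)p(1-p)$. Whp, therefore:

- three rounds separate all nodes if $np\ge(1+\varepsilon)\ln n$;
- four rounds separate all nodes if $np-\ln n\to\infty$;
- four rounds separate all non-twins if $np\ge(\frac12+\varepsilon)\ln n$.

Together these strengthen [15, Theorem 1.2] in both depth and noise level. The first statement also holds for $G_0\cup G(n,p)$ when $G_0$ has maximum degree $o(n)$. Since the rooted 3-neighbourhood determines $\mathtt{wl}^{(3)}$, this confirms the conjecture following [14, Theorem 1.3]. Two rounds do not suffice for $G(n,p)$ with $np=\Theta(\ln n)$ [14, Theorem 1.1].

**Sharpness** Take $\delta=O(\ln n)$ hub nodes, and put a fixed graph $F$ on the other nodes. Join each node of $F$ to each hub independently with probability $1/2$. This graph is $h$-noisy for $h=\delta\ln2$.

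**Proposition 6.** *For suitable choices of $F$:*

*(a) If $h\le2\ln n+O(1)$, distinct twins exist with probability bounded away from zero.*

*(b) If $h\le(1-\varepsilon)\ln n$, whp two non-twins have the same stable colour.*

*(c) If $h\le\frac15\ln n$, whp two edges in different orbits are separated by neither `lwl` nor `wl-ed` at any depth.*

*Proof.* For (a), take $F$ empty and apply the birthday bound to $n-\delta$ uniform samples from $2^\delta$ neighbourhoods.

For (b), let $F$ be a maximum matching. There are $4^\delta=o(n^2)$ ways to join a matching edge to the hubs, so whp two matching edges are joined identically. Exchanging them is an automorphism that maps a node to a non-twin.

For (c), let $F$ consist of $\lfloor(n-\delta)/7\rfloor$ disjoint triangles, as many 4-cycles, and isolated nodes. Each cycle independently avoids the hubs with probability at least $n^{-4/5}$. Whp both a triangle and a 4-cycle are components, and neither test separates their edges. □

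So the conditions in Corollary 3(a) and (b) are sharp, as is the threshold $2\ln n$ for separating all links. The hypothesis for the equivalence in Theorem 4 is optimal up to a constant factor.

## 6 Outlook and Conclusion

Under independent edges with at least $(1+\varepsilon)\ln n$ collision entropy per node, LG-MPNNs and MPNN+EDs of constant depth whp separate exactly the same links, and no equivariant model separates more. In this regime, a difference between sufficiently deep models of the two kinds must come from another source, such as width, optimization or generalization. Our results are asymptotic, and the constants in the proofs are too large to give predictions for particular benchmarks.

Three questions remain. We have not determined the best constant in the hypothesis for the equivalence in Theorem 4, nor the least depth that `lwl` needs. It is also open whether the results extend to dependent noise, such as degree-preserving rewiring.

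## A Proof of Theorem 2

We prove three probabilistic lemmas, then the central proposition, and finally the theorem. Throughout, $h$ is sufficiently large, the nodes have a fixed order, and

$$\eta=\exp(-h+2\sqrt h\ln h),\qquad K=5\lfloor\sqrt h/5\rfloor.$$

### A.1 Three probabilistic lemmas

**Lemma 7.** *Let $\xi,\xi'$ be independent vectors of independent Bernoulli variables on the same index set, each of collision entropy at least $h-\sqrt h$. For every integer vector $a$, the probability that $\xi-\xi'$ differs from $a$ in at most $\sqrt h$ coordinates is at most $\eta$. Also, $\xi$ has at most $\sqrt h/2$ ones with probability at most $\sqrt\eta$.*

*Proof.* Let $g_z\le\ln2$ be the average of the collision entropies of $\xi_z$ and $\xi'_z$. By Cauchy–Schwarz,

$$\Pr[\xi_z-\xi'_z=a_z]\le e^{-g_z}.\tag{2}$$

Let $X$ count the disagreements with $a$. Using $e^g-1\le2g$ for $0\le g\le1$,

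$$\mathbb E\,h^{-X}\le\prod_z\Big(e^{-g_z}+\frac{1-e^{-g_z}}h\Big)\le\exp\Big(-\big(1-\tfrac2h\big)\sum_zg_z\Big)\le e^{-h+\sqrt h+2}.$$

Hence $\Pr[X\le\sqrt h]\le h^{\sqrt h}\,\mathbb E\,h^{-X}\le\eta$. For the last claim, take $a=0$ and let $\xi'$ be an independent copy of $\xi$. □

**Lemma 8.** *A sum of independent Bernoulli variables with total variance at least $h/32$ lies in any given residue class modulo $K$ with probability at most $5/K$.*

*Proof.* Its characteristic function has modulus at most $\exp(-\frac h{16}\sin^2\frac\theta2)$. At $\theta=2\pi j/K$ with $|j|\le K/2$, this is at most $e^{-j^2/4}$. Fourier inversion bounds the probability by $K^{-1}\sum_{j\in\mathbb Z}e^{-j^2/4}\le(1+2\sqrt\pi)/K$. □

**Lemma 9.** *Let $v_1,v_2,\dots$ be finitely many integer vectors of $\ell_1$-norm at most 16. Let $\mu\ge2^{14}$, and suppose that $\rho$ coordinates are each nonzero in at least $\mu$ of the vectors. For independent fair bits $\xi_j$, any prime $q>\mu$ and any integer vector $a$,*

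$$\Pr\Big[\sum_j\xi_jv_j\equiv a\pmod q\Big]\le\mu^{-\rho/400}.$$

*Proof.* To each of the $\rho$ coordinates assign $\lceil\mu/32\rceil$ vectors having the same nonzero entry there. Select each of these coordinates independently with probability $1/32$. A vector assigned to a selected coordinate is *private* if its support contains no other selected coordinate.

Given that a coordinate is selected, each assigned vector fails to be private with probability at most $15/32$. By Markov's inequality, at least a quarter of them are private with probability at least $1/3$. So some selection has at least $\rho/96$ coordinates with at least $\mu/128$ private vectors each. Fix this selection and condition on the bits of all other vectors.

Each of these coordinates now prescribes, modulo $q$, the sum of the bits of its private vectors. There are fewer than $q$ such bits, so at most one value of the sum is allowed. It has probability at most $(\mu/128)^{-1/2}\le\mu^{-1/4}$. Different coordinates use disjoint sets of bits, so the probabilities multiply. □

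### A.2 Equal histograms force nearly equal neighbourhoods

A *signing* is a function $\sigma=1_u-1_v$ or $\sigma=1_u+1_v-1_{u'}-1_{v'}$ on $V$, where the named nodes are distinct. It is *$t$-balanced* if $\sum_w\sigma(w)M_t(w)=0$. By Lemma 1(a), it is then balanced at all lower levels. For a set $U$ containing its support, define

$$\tau(z)=\sum_w\sigma(w)A_{wz},\qquad S(\sigma,U)=\{z\notin U:\tau(z)\ne0\}.$$

**Proposition 10.** *Fix $C>0$ and let $h$ be sufficiently large in terms of $C$. Let $G$ be $h$-noisy, $\sigma$ a signing, and $U$ a set of at most four nodes containing its support. Condition on any outcome of the pairs meeting $U$ for which $S=S(\sigma,U)$ has more than $\sqrt h$ elements. Then $\sigma$ is 2-balanced with probability at most $e^{-Ch}$.*

*Proof.* We begin with two constructions.

**Reduced histograms.** Let $\mathbf e_a$, for $a\in\mathbb Z_K$, be the standard basis of $\mathbb Z^K$, and let $T$ be the shift $\mathbf e_a\mapsto\mathbf e_{a+1}$. Put

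$$m(w)=\sum_{z\in N(w)}\mathbf e_{d(w)+d(z)}.$$

By Lemma 1(b), $m(w)$ is a linear image of $M_1(w)$, and $\mathtt{lwl}^{(2)}(wx)$ determines $m(w)+m(x)$.

**Coins.** We generate the pairs inside $V\setminus U$ in two stages. First, each pair $e$ independently becomes a *coin* with probability $\min(p_e,1-p_e)$. Then coins are present with probability $1/2$, and every other pair is present with the probability that makes its overall probability $p_e$.

For $p_e\le1/2$ this last probability is $p_e/(2-2p_e)\in[p_e/2,1/2]$, and the case $p_e\ge1/2$ is symmetric. Given the set of coins, the pairs are therefore independent, and each retains at least half of its original variance. By (1), every node outside $U$ meets at least $h/3-1$ coins in expectation. Whatever the set of coins, its degree has conditional variance at least $h/7$.

Put $s=\lceil\exp\sqrt{h\ln h}\,\rceil$. If $S$ has at least $s$ nodes, their degrees alone will prevent balance. If it has fewer, we can afford a union bound over ways to match them.

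**Case 1: $|S|\ge s$.**

Put $P_z=\sum_w\sigma(w)A_{wz}\mathbf e_{d(w)}$. This vector is fixed by the conditioning, has $\ell_1$-norm at most 4, and has coordinate sum $\tau(z)$. Balance implies

$$0=\sum_w\sigma(w)m(w)=\sum_{z\in V}T^{d(z)}P_z.\tag{3}$$

For $z\in S$, the vector $P_z$ is nonzero and has at most $4<K$ nonzero coordinates. Hence $(T-1)P_z\ne0$.

*Choosing coins.* Fix $s$ nodes of $S$. Any given $\lceil s/2\rceil$ of them meet no coin with probability at most $e^{-sh/16}$. Except with probability $2^se^{-sh/16}\le e^{-s}$, at least $s/2$ of them meet a coin. Condition on such a set of coins, and put $\ell=\lfloor\sqrt s/3\rfloor$.

There are $\ell$ coins $x_jz_j$, with distinct $x_j\in S$, that either form a matching or have a common end $z_j=z$. Indeed, if a maximal matching among the coins meeting $S$ has fewer than $\ell$ edges, its ends cover all these coins. One end is then joined by coins to at least $(s/2-2\ell)/(2\ell)\ge\ell$ nodes of $S$.

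Select each index $j$ independently with probability $1/2$. The pairs at $x_j$ other than $x_jz_j$ have total variance at least $h/8$. Given that $j$ is selected, with probability at least $1/2$ half or more of this variance comes from pairs leading outside the ends of the selected coins. This follows by complementing the selection of the other indices. Consequently there is a set $J$ of at least $\ell/4$ indices with the following property. Writing $W=\{x_j,z_j:j\in J\}$, the pairs from each $x_j$, $j\in J$, to $V\setminus(U\cup W)$ have total variance at least $h/16$.

*Their increments.* Let $a_j$ and $b_j$ be the degrees of $x_j$ and $z_j$ without the pair $x_jz_j$. Define

$$v_j=T^{a_j}(T-1)P_{x_j}+T^{b_j}(T-1)P_{z_j}$$

in the matching case, and omit the second term in the case of a common end. Each $v_j$ has $\ell_1$-norm at most 16.

Reveal all pairs except the coins indexed by $J$ and the pairs from their $x_j$ to $V\setminus(U\cup W)$. The second term of $v_j$, if present, is now fixed and has at most eight nonzero coordinates. The $a_j$ are independent, and Lemma 8 applies to each.

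Fix $R\subseteq\mathbb Z_K$ with $|R|\le K/100$, and a coordinate $c_j$ in the support of $(T-1)P_{x_j}$. If $v_j$ vanishes outside $R$, then $c_j+a_j$ lies in $R$ or in the support of the second term. This has probability at most $5(|R|+8)/K\le1/10$, independently for each $j$. It happens for at least half of $J$ with probability at most $2^{|J|}10^{-|J|/2}\le e^{-|J|/3}$.

So, except with probability $2^Ke^{-|J|/3}$, no such $R$ contains the supports of half of the $v_j$. Then more than $K/100$ coordinates are each nonzero in at least $|J|/(2K)\ge s^{1/3}$ vectors, since otherwise these coordinates would form such an $R$.

Now reveal everything except the indicators $\xi_j$ of the coins indexed by $J$. The right side of (3) is a constant plus $\sum_j\xi_jv_j$. In the case of a common end there is also the term $T^{d(z)}P_z$, which takes at most $K$ values. By Lemma 9, the total probability of (3) is at most

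$$e^{-s}+2^Ke^{-\ell/12}+Ks^{-K/120000}=\exp\big(-\Omega(h\sqrt{\ln h})\big).$$

**Case 2: $\sqrt h<|S|<s$.**

Put $k=\lfloor h/10\rfloor$, $r=\lceil\sqrt h/7\rceil$ and $\mu=\lfloor h^{1/10}\rfloor$. Fix a prime $q\in(\mu,2\mu]$.

*Balance gives many relations.* Let $\Lambda$ be the subgroup generated by the vectors $m(w)$, $w\in U$. For $w\in U$, the colour $\mathtt{lwl}^{(2)}(wx)$ determines the coset $m(x)+\Lambda$. Partition $V$ according to these cosets. If $\sigma$ is 2-balanced, then $\tau$ sums to zero on every part. So a part containing exactly one node of $S$ must meet $U$.

We can therefore form at least $(|S|-4)/3$ disjoint pairs $x,y\in S$ with $m(x)-m(y)\in\Lambda$. These differences take at most $q^4=o(\sqrt h)$ values modulo $q$. Matching pairs with the same value gives $r$ disjoint quadruples $Q_i=(x_i,y_i,x_i',y_i')$ of distinct nodes in $S$ with

$$m(x_i)-m(y_i)-m(x_i')+m(y_i')\equiv0\pmod q\qquad(1\le i\le r).\tag{4}$$

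*Degrees are spread out.* If $x\in S$ meets at least $k$ coins, let $Z_x$ consist of the other ends of its first $k$ coins. Call $x$ *spread* if every set of at most $\gamma K$ residues modulo $K$ contains the degrees of at most $k/400$ nodes of $Z_x$. Here $\gamma>0$ is a small constant depending on $C$.

Condition on the set of coins and on all pairs except those between $Z_x$ and $V\setminus(U\cup Z_x)$. The degrees in $Z_x$ are then independent, each with variance at least $h/7-k/4\ge h/32$. By Lemma 8, $x$ fails to be spread with probability at most

$$2^K2^k(5\gamma)^{k/400}\le e^{-(C+1)h}$$

for a suitable $\gamma$. Let $\mathcal E$ be the event that every node of $S$ meeting at least $k$ coins is spread. It fails with probability at most $se^{-(C+1)h}\le\frac12e^{-Ch}$.

We claim that, for each fixed choice of the quadruples,

$$\Pr[\mathcal E\text{ and (4)}]\le\exp(-c\,r\sqrt h\ln h),\tag{5}$$

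where $c>0$ depends only on $\gamma$. There are at most $s^{4r}=\exp(O(r\sqrt{h\ln h}))$ choices. Summing (5) over them gives $\exp(-\Omega(h\ln h))$, so (5) will complete the proof.

*Finding independent moves.* Let $W$ be the set of the $4r$ nodes in the quadruples. Call $x_i$ *rich* if at least $k$ coins join it to $V\setminus(U\cup W)$. These coin counts are independent and have means at least $h/4$. By Chernoff's bound, each $x_i$ fails to be rich with probability at most $e^{-h/25}$. So at least $r/2$ are rich, except with probability $2^re^{-rh/50}$. Condition on such a set of coins.

Let $F$ be the set of coins $x_iz$ with $x_i$ rich and $z\in Z_{x_i}\setminus W$. Then $|F|\ge\frac r2(k-4r)\ge rk/3$. Group $F$ by the end $z$. Call a group of size one a *single*. From each group of size $t\ge2$, form $\lfloor t/2\rfloor$ disjoint *couples*. There are at least $rk/9$ singles and couples in total.

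Reveal every pair outside the singles and couples. For each couple, reveal how many of its two coins are present. A *move* is a single, or a couple with exactly one coin present. By Hoeffding's inequality, there are at least $rk/36$ moves, except with probability $e^{-rk/72}$. The remaining randomness is one independent fair bit per move.

For a node $z\notin W$ carrying moves, let $b(z)$ be the least degree it can still have. Then $d(z)\in\{b(z),b(z)+1\}$, since couples do not change $d(z)$. Choose $a\in\mathbb Z_5$ such that at least $rk/180$ moves have $b(z)\equiv a\pmod5$. Keep these moves and reveal the others.

*Removing indirect effects.* Changing $d(z)$ can affect the histograms of many quadruples. We remove this effect by adding neighbouring coordinates.

Guess the residues of $d(x_1),\dots,d(x_r)$ modulo $K$, in one of $K^r$ ways. Let $\tilde d$ be the degree function with these guesses substituted. The other degrees in $W$ are already known. For each $i$, choose $\theta_i\in\mathbb Z_5$ different from the at most four values $\tilde d(w)+a+1$, $w\in Q_i$. Partition $\mathbb Z_K$ into intervals of length five whose first elements are congruent to $\theta_i$ modulo 5. For every $w\in Q_i$ and every node $z$, the interval containing $\tilde d(w)+\tilde d(z)$ is now independent of the moves.

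For an interval $B$ of the $i$-th partition, define

$$\Phi(i,B)=\sum_{w\in Q_i}\pm\,\big|\{z\in N(w):\tilde d(w)+\tilde d(z)\in B\}\big|,$$

with the signs of (4). If the guess is correct and (4) holds, then $\Phi\equiv0\pmod q$.

When present, an unrevealed coin $x_iz$ adds 1 to the coordinate $(i,B)$ with $\tilde d(x_i)+b(z)\in B$, and it has no other effect on $\Phi$. Thus $\Phi$ is an affine function of the move bits. The increment of a single is a unit vector. The increment of a couple is a difference of two unit vectors with different indices $i$.

*Counting coordinates.* Call a coordinate *heavy* if it is nonzero in at least $\mu$ increments. Let $\rho_i$ count the heavy coordinates with index $i$, and put $\rho=\sum_i\rho_i$. We may assume that some outcome of the moves satisfies $\mathcal E$. In that outcome, the coins $x_iz$ contributing to heavy coordinates have $d(z)$ in a set of $5\rho_i$ residues. As rich nodes are spread, there are at most $(1+5\rho_i/\lfloor\gamma K\rfloor)k/400$ such coins. Charging each move to one of its coins gives

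$$\frac{rk}{180}\le rK\mu+\frac k{400}\Big(r+\frac{5\rho}{\lfloor\gamma K\rfloor}\Big).$$

Since $K\mu=o(k)$, it follows that $\rho\ge\gamma rK/5$. Lemma 9 now bounds the left side of (5) by

$$2^re^{-rh/50}+e^{-rk/72}+K^r\mu^{-\gamma rK/2000}.$$

This proves (5) and the proposition. □

### A.3 Completing the proof

Let $\sigma$ be any signing and $U$ its support. Apply Lemma 7 to the adjacency rows of one positive and one negative node, restricted to $V\setminus U$, after conditioning on the other rows of $U$. This gives $\Pr[|S(\sigma,U)|\le\sqrt h]\le\eta$. Proposition 10 with $C=3$ then yields

$$\Pr[\sigma\text{ is 2-balanced}]\le\eta+e^{-3h}\le2\eta.\tag{6}$$

By Lemma 1(c), the case $\sigma=1_u-1_v$ gives the first bound of Theorem 2.

For the second bound, put $S=S(1_u-1_v,\{u,v\})$. Suppose that $u,v$ are not twins but have the same $\mathtt{wl}^{(4)}$ colour. Their neighbourhoods have equal multisets of $\mathtt{wl}^{(3)}$ colours. Cancel the common neighbours, and cancel $u$ against $v$ if they are adjacent. Since $S\ne\emptyset$, two distinct nodes $x,y\in S$ have the same $\mathtt{wl}^{(3)}$ colour.

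The case $|S|>\sqrt h$ contributes at most $e^{-3h}$, and $|S|\le\sqrt h$ has probability at most $\eta$. In the latter case, condition on the rows of $u$ and $v$. There are at most $h$ choices of $x,y$. For each, Lemma 7 and Proposition 10 with $U=\{u,v,x,y\}$ show that $1_x-1_y$ is 2-balanced with probability at most $2\eta$. The total is at most $e^{-3h}+2h\eta^2$, which gives the second bound.

Finally, (2) shows that $u,v$ are twins with probability at most $e^{-(h-\ln2)}=2e^{-h}$. Adding the second bound gives the third. □

## B Proof of Theorem 4

We first show that a balanced signing containing a node of large degree must contain two nodes with equal histograms. An $h$-noisy graph is also $h'$-noisy for $h'\le h$, so we may take $h=(1+\varepsilon)\ln n$. Then $\eta\le n^{-1-\varepsilon/2}$ for large $n$. Put $j=\lceil6/\varepsilon\rceil$ and $d_0=6j+4$.

**Lemma 11.** *Whp both of the following hold.*

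*(a) Every edge has an end of degree at least $d_0$.*

*(b) Let $t\ge2$, let $\sigma$ be a $(t+1)$-balanced signing on four nodes, and let $u$ be one of these nodes with $d(u)\ge d_0$. Then $M_t(u)=M_t(w)$ for a node $w$ of the opposite sign.*

*Proof.* By Lemma 7, a node $u$ has degree below $d_0$ with probability at most $\sqrt\eta$. Given such a row of $u$, the same bound holds for each of its fewer than $d_0$ neighbours. So (a) fails with probability at most $nd_0\eta=o(1)$.

Call a signing $\sigma$ *close* if $|S(\sigma,\operatorname{supp}\sigma)|\le\sqrt h$. Proposition 10 with $C=5$ and a union bound show that whp every 2-balanced signing is close.

Also, whp there are no distinct nodes $u,w,x_1,y_1,\dots,x_j,y_j$ such that every $x_i$ is among the first $d_0$ neighbours of $u$ and every signing $1_u+1_{x_i}-1_w-1_{y_i}$ is close. To see this, fix $u,w$ and reveal their rows. There are at most $(d_0n)^j$ choices for the other nodes. Their rows, restricted to the complement of these $2j+2$ nodes, are independent. Lemma 7 bounds the probability for each choice by $\eta^j$, and

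$$n^2(d_0n\eta)^j=O(n^{2-j\varepsilon/2})=o(1).$$

Assume both properties, and suppose that (b) fails for $\sigma=1_u+1_v-1_{u'}-1_{v'}$. Balance gives an injection that assigns to each $x\in N(u)$ a pair $(w,y)$ with $w\in\{u',v'\}$, $y\in N(w)$ and $\mathtt{lwl}^{(t+1)}(ux)=\mathtt{lwl}^{(t+1)}(wy)$. By Lemma 1(b),

$$M_t(u)+M_t(x)=M_t(w)+M_t(y).$$

Since $M_t(u)\ne M_t(w)$, we have $y\ne x$.

At least $3j+2$ of the first $d_0$ neighbours use the same $w$. Discard the at most two with $x=w$ or $y=u$. On the rest, $x\mapsto y$ is injective, so each pair $(x,y)$ meets at most two others. We can therefore choose $j$ disjoint pairs. Each gives a 2-balanced, hence close, signing $1_u+1_x-1_w-1_y$. This contradicts the second property. □

*Proof of Theorem 4.* Assume the conclusions of Lemma 11 and Corollary 3(a). By Lemma 1(c), two nodes have the same $M_3$ exactly when they are twins. If the ends of two links can be matched by twins, an automorphism maps one link to the other. Thus condition 2 implies condition 3. Condition 3 implies the other two by invariance.

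Suppose condition 1 holds for $uv$ and $u'v'$. By Lemma 1,

$$M_t(u)+M_t(v)=M_t(u')+M_t(v')\qquad(t\le5).\tag{7}$$

If a node on the left and a node on the right have the same $M_3$, then so do the other two, and condition 3 follows.

Suppose this does not happen. The four nodes are then distinct, and Lemma 11(b) with $t=3$ shows that all have degree below $d_0$. They are not all isolated, so by symmetry let $x$ be a neighbour of $u$. Equation (7) with $t=5$ provides $w\in\{u',v'\}$ and $y\in N(w)$ with $\mathtt{lwl}^{(5)}(ux)=\mathtt{lwl}^{(5)}(wy)$. Hence

$$M_4(u)+M_4(x)=M_4(w)+M_4(y).$$

By Lemma 11(a), $x$ and $y$ have degree at least $d_0$, so $M_3(x)\ne M_3(w)$ and $y\ne u$. Since $M_3(u)\ne M_3(w)$, also $M_3(x)\ne M_3(y)$. So $1_u+1_x-1_w-1_y$ is a 4-balanced signing on four nodes that contradicts Lemma 11(b) at $x$. This proves the equivalence.

If $h-2\ln n\to\infty$, Corollary 3(b) shows that whp condition 2 forces $e=f$.

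Finally, let $G$ be $h$-noisy for $h=(2+\varepsilon)\ln n$. Whp $M_2$ is injective by Corollary 3(c). For this $h$ we have $n\sqrt\eta\to0$, so whp all degrees are at least $d_0$ by Lemma 7. Injectivity of $M_2$ excludes 3-balanced signings on two nodes, and Lemma 11(b) with $t=2$ excludes them on four. By Lemma 1(b), $\mathtt{lwl}^{(4)}$ is injective on links. □

## C Proof of Theorem 5

We first bound the probability of one collision. We then show that a non-unique stable colour forces many collisions along a path.

**One collision.** Let $G$ be the spanning subgraph of $H$ formed by the edges with bit 1. It is $h$-noisy for $h=\delta\ln2$. Let $\kappa$ be the colouring of $L(H)$ after three rounds. By ignoring the edges with bit 0, as with the marked node in Lemma 1(b), the colour $\kappa(uv)$ determines the sum $M_2(u)+M_2(v)$ computed in $G$. If $C_0$ is large, (6) gives

$$\Pr[\kappa(x)=\kappa(y)]\le2^{-\delta/2}\tag{8}$$

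for distinct nodes $x,y$ of $L(H)$. This bound does not use connectivity. Applying it to the two copies of $x$ in $H\sqcup H$ shows that, for every fixed colour $c$,

$$\Pr[\kappa(x)=c]\le2^{-\delta/4}.\tag{9}$$

**A path of collisions.** All distances below are in $L(H)$, which is connected and has maximum degree at most $D=2\Delta$. Fix a node $x_0$, and suppose that its stable colour is not unique. Take a shortest path $x_0,\dots,x_\ell$ to a nearest uniquely coloured node. If there is no such node, take a shortest path to a node farthest from $x_0$. In either case $\ell\ge1$, and no $x_i$ with $i<\ell$ is uniquely coloured.

Choose $y_\ell$ uniformly from the stable class of $x_\ell$. Going backwards, choose $y_i$ uniformly among the neighbours of $y_{i+1}$ in the class of $x_i$. Neighbour counts between stable classes are constant, so $y_i$ is uniform in that class. Thus $y_i\ne x_i$ with probability at least $1/2$ for $i<\ell$. Some such walk therefore has a set $I$ of at least $\ell/60$ indices below $\ell$, all multiples of 30, for which

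$$x_i\ne y_i\quad\text{and}\quad\kappa(x_i)=\kappa(y_i).$$

Either $y_\ell=x_\ell$, or $\ell$ is the largest distance from $x_0$, in which case $L(H)$ has at most $D^{2\ell}$ nodes. For each $\ell$, the path, the walk and $I$ therefore belong to a list of at most $(2D^4)^\ell$ possibilities that does not depend on the bits.

**Independence.** Fix one possibility. For distinct $i,j\in I$, draw an arc $i\to j$ if $y_i$ is within distance 12 of $x_j$. The nodes $x_j$, $j\in I$, are at least 30 apart, so all outdegrees are at most one. Such a digraph is 3-colourable. Hence some $I'\subseteq I$ with $|I'|\ge\ell/180$ spans no arc.

Call $i\in I'$ *near* if $x_i$ and $y_i$ are within distance 6, and *far* otherwise. Let $R_i$ be the ball around $x_i$ of radius 9 in the first case and of radius 3 in the second. These balls are disjoint. Condition on all bits outside them.

For near $i$, the collision depends only on the bits in $R_i$, so (8) applies. For far $i$, the ball of radius 3 around $y_i$ misses every $R_j$. So $\kappa(y_i)$ is fixed, while $\kappa(x_i)$ depends only on $R_i$, and (9) applies. The collisions are conditionally independent, so all of them occur with probability at most $2^{-\delta\ell/720}$.

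The probability that $x_0$ is not uniquely coloured is therefore at most

$$\sum_{\ell\ge1}\big(32\Delta^4\,2^{-\delta/720}\big)^\ell\le2^{-\delta/1000},$$

provided that $C_0$ is large enough. □
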